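# Canonical Polyadic Decomposition with a Subsampled Vandermonde Factor: Recovery for Gaussian Factors without Shift Invariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Vandermonde factor makes it possible to decompose an $I\times n\times n$ tensor with about $In/2$ terms by spatial smoothing. We ask what remains when the factor consists of an arbitrary set of $I$ out of $L$ rows of a Vandermonde matrix. If the rows form a Golomb ruler, smoothing stops at $n$ terms. We prove that a polynomial-time algorithm nevertheless recovers $In/\mathrm{polylog}\,n$ terms with high probability, for every set of rows. We assume that the other two factors are Gaussian, the amplitudes are equal, the unknown generators are uniformly random on the unit circle, $140\le I\le n$, and $L\le In/\mathrm{polylog}\,n$. The number of terms is optimal up to logarithmic factors. Deterministic, non-aliased generators are covered under a bound on their local density, with no minimum separation. For arrays with flat sidelobes we allow any bounded range of amplitudes, at the cost of a small power of $L/I$.**

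***Index Terms*—tensor, polyadic decomposition, Vandermonde matrix, sparse array, sensor failure, Golomb ruler, matrix completion, expander graph.**

## I. Introduction

The Canonical Polyadic Decomposition (CPD) of a generic $n\times n\times n$ tensor of rank $R$ is unique up to $R$ of order $n^2$, but efficient algorithms are known only for much smaller $R$ [2]. Sørensen and De Lathauwer [1] showed that one Vandermonde factor closes this gap: spatial smoothing and ESPRIT [3] then find about $n^2/2$ terms. Their result has become a standard tool in wireless communication [4].

The method relies on the shift invariance of a Uniform Linear Array (ULA). Sensor failures damage this invariance, and a nonredundant array has no two sensor pairs with the same spacing. The steering vectors of such arrays still lie on a known curve. It is therefore natural to ask whether the large number of computable terms depends on the sensor positions at all.

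We show that, in a Gaussian model with equal amplitudes and a moderate aperture, it depends on them by at most logarithmic factors. We regard the smoothed matrix as a partially observed block matrix, with the array defining the graph of observed blocks. This graph always contains an expander of nearly full degree. We complete the matrix on that expander and then apply ESPRIT.

The rest of the introduction fixes the notation and the model. Section II reviews earlier work and states the results that we use. Section III develops the algorithm for a given graph. Section IV proves the main result, Theorem IV.2, for arbitrary linear arrays. Section V treats unequal amplitudes. Section VI concludes.

### A. Notation

The transpose, conjugate, conjugate transpose and pseudo-inverse are written $(\cdot)^T$, $(\cdot)^*$, $(\cdot)^H$ and $(\cdot)^\dagger$. The Kronecker and Khatri-Rao products are $\otimes$ and $\odot$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $s_i(\cdot)$ is the $i$th largest singular value. The identity matrix is $\mathbf I$, with columns $e_r$. Constants in $O(\cdot)$ are absolute, except in the proof of Theorem V.1.

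### B. CPD with a Subsampled Vandermonde Factor

Let $\mathcal D\subseteq\{0,\dots,L-1\}$ be a known set of $I$ sensor positions. We observe the tensor $\mathcal X\in\mathbb C^{I\times J\times K}$ with slices

$$X_k=\sum_{r=1}^R\lambda_rz_r^k\,b_rc_r^H=B\Lambda Z^kC^H,\qquad k\in\mathcal D,\tag{1}$$

where $\Lambda=\mathrm{diag}(\lambda_r)$ and $Z=\mathrm{diag}(z_r)$. The quantities $R,B,C,\Lambda,Z$ are unknown. Put $n=\min(J,K)$ and $\ell=\log(LJK)$. All our results assume the following.

- **(A1)** The entries of $B$ and $C$ are independent standard complex Gaussian variables, independent of $\Lambda$ and $Z$.
- **(A2)** We have $|z_r|=1$ and $1/\Gamma\le\lambda_r\le1$, with $\Gamma$ known. For some $g\in(0,1]$, $|z_r^h-z_s^h|\ge g$ whenever $r\ne s$ and $0<h<L$.
- **(A3)** $140\le I\le\max(J,K)$.

Such a $g$ exists for almost all generators, and it affects only the running time. Divide the unit circle into $L$ equal arcs, and let $\kappa$ be the largest number of generators in one arc. Then $R\le\kappa L$.

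We say that an algorithm *recovers* (1) if it returns $R$ and all rank-1 terms to any prescribed relative accuracy $\xi$, using a number of arithmetic operations polynomial in $L$, $J$, $K$, $\log(1/\xi)$ and $\log(1/g)$. Even with known generators, a dimension count shows that recovery requires

$$R\le\frac{IJK}{J+K-1}\le In.\tag{2}$$

## II. Existing Results and Tools

### A. Spatial Smoothing

For sets of integers $\mathcal V_0,\mathcal V_1$, the block matrix

$$[X_{x-y}]_{x\in\mathcal V_0,\,y\in\mathcal V_1}=\big[(BZ^x)\Lambda(CZ^y)^H\big]_{x\in\mathcal V_0,\,y\in\mathcal V_1}\tag{3}$$

has rank at most $R$. For a ULA one takes two intervals and obtains the following result [1, Corollary III.3].

**Theorem II.1.** *Let $\mathcal D=\{0,\dots,I-1\}$. If $\lceil R/J\rceil+\lceil R/K\rceil\le I$, then generically the Vandermonde structured decomposition (1) is unique and can be computed by linear algebra.*

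Now let $\mathcal D$ be a Golomb ruler, which means that its positive differences are distinct. A fully observed matrix (3) with two block rows and two block columns would produce a repeated difference. Hence every fully observed matrix (3) has rank at most $\max(J,K)$.

### B. Other Approaches

The closest work on irregular arrays uses coupled CPDs [5], [6] or fiber sampling [7]. These algebraic methods combine the fully observed substructures of the data. Co-array methods [8] rely on covariances of uncorrelated sources. Hankel completion [9] treats randomly sampled scalar signals, for which $R<I$.

For unstructured generic factors, Koszul-Young flattenings reach $(2-\varepsilon)n$ terms when $J=K=n$ [2]. For random $n\times n\times n$ tensors, polynomial-time algorithms reach $n^{3/2}/\mathrm{polylog}\,n$ terms [10], and there is evidence that this exponent is a barrier [11]. Matrix completion on a fixed expander is studied in [12], where the degree must be at least quadratic in the rank. For (3) this would allow only $R=O(\sqrt{In})$. We know of no published polynomial-time guarantee near (2) for arbitrary arrays.

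We borrow three ideas: the use of a spectral gap in completion [12], the use of fresh data at each step of an iteration [13], and the extraction of an expander by increasing a power-weighted edge density [14].

### C. Three Inequalities

**Theorem II.2** (large sieve [15]). *If the points $z_r$ of the unit circle have mutual angular distances at least $2\pi/L$, then*

$$\sum_r\Big|\sum_{x=0}^{N-1}w_xz_r^x\Big|^2\le(N+L)\sum_x|w_x|^2.$$

Color the $L$ arcs with three colors so that neighbors differ. This splits the generators into at most $3\kappa$ sets that satisfy the hypothesis. Consequently, for arbitrary vectors $w_x$,

$$\sum_{r=1}^R\Big\|\sum_{x=0}^{2L-1}z_r^{\pm x}w_x\Big\|^2\le\nu\sum_x\|w_x\|^2,\qquad\nu=9\kappa L.\tag{4}$$

**Theorem II.3** ([16, Theorems 4.1.1 and 6.1.1]). *Consider matrices with at most $N$ rows and columns.*

*(a) If $\|\sum A_r^HA_r\|\le v$ and $\|\sum A_rA_r^H\|\le v$, and the $g_r$ are independent standard real or complex Gaussians, then $\Pr(\|\sum g_rA_r\|\ge t)\le2Ne^{-t^2/(2v)}$.*

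*(b) If the $W_i$ are independent, centered and Hermitian, with $\|W_i\|\le u$ and $\|\sum\mathbb EW_i^2\|\le v$, then $\Pr(\|\sum W_i\|\ge t)\le2Ne^{-t^2/(2v+2ut/3)}$.*

**Theorem II.4** (Cheeger's inequality [17]). *Suppose that the normalized adjacency matrix of a graph has second eigenvalue at least $1-\eta$. Then one can find in polynomial time a nontrivial cut with at most $\sqrt{2\eta}\,v$ edges, where $v$ is the smaller of the degree sums of its two sides.*

We also use the usual tail bounds for norms of Gaussian vectors and matrices.

## III. New Results for a Given Sampling Graph

Subsection III-A introduces the graph, and Subsection III-B proves the random matrix estimates. Subsection III-C finds $R$ and an approximate column space. Subsection III-D completes the smoothed matrix, and Subsection III-E extracts the terms.

### A. Sampling Graphs

A *sampling graph* is a bipartite graph with classes $\mathcal V_0,\mathcal V_1\subseteq\{0,\dots,2L-1\}$, regarded as disjoint. Vertices $x\in\mathcal V_0$ and $y\in\mathcal V_1$ are adjacent, written $x\sim y$, if $x-y\in\mathcal D$. Let $\Omega$ be the edge set, let $d_x\le I$ be the degree of $x$, and put $p_x=d_x/|\Omega|$.

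Define $S_{xy}=(d_xd_y)^{-1/2}$ on edges and $S_{xy}=0$ elsewhere. The largest singular value of $S$ is 1, with singular vectors $(\sqrt{p_x})$ and $(\sqrt{p_y})$. Put $\tilde S_{xy}=S_{xy}-\sqrt{p_xp_y}$.

Throughout this section we fix a sampling graph with minimum degree $d\ge\max(\rho I,2)$ and with $\|\tilde S\|\le\sigma=1-\eta$. The rows and columns of $\tilde S$ are orthogonal projections of those of $S$, so their squared norms are at most $1/d$. Also $p_x\le1/d$, because $|\Omega|\ge d\,d_x$.

Fix an even integer $T\ge2$ and a sufficiently large absolute constant $c_0$. Define

$$\epsilon=c_0\ell\sqrt{\frac{T\kappa L}{\rho^3In}},\qquad\theta=\frac{\sqrt{2L/I}}{\rho},\qquad\zeta=4T^2\epsilon+\theta(\sigma+\epsilon)^T,\qquad\delta=\frac{\sqrt\eta}{10}.$$

We assume throughout the section that

$$\epsilon\le\eta/4\qquad\text{and}\qquad\Gamma^T\zeta\le\sqrt\eta/60.\tag{5}$$

Put $m=\lfloor n/T\rfloor$. Condition (5) implies $R\le In$ and $m\ge n/(2T)\ge c_0^2\ell^2/2$. Hence

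$$\gamma_0:=\ell\sqrt{\nu/(\rho^3Im)}\le5\epsilon/c_0.$$

By the choice of $c_0$, each quantity shown below to be $O(\gamma_0)$ is at most $\epsilon$.

For a block column $P=(P_x)$ indexed by one class, and a block matrix $E=(E_{xy})$, define

$$\|P\|_\star^2=\max_y\Big\|\frac1{d_y}\sum_{x\sim y}\frac{P_x^HP_x}{p_x}\Big\|,\qquad\|E\|_\Omega^2=\sum_{(x,y)\in\Omega}\frac{\|E_{xy}\|_F^2}{|\Omega|p_xp_y}.$$

Then

$$\|P\|\le\|P\|_\star\le\theta\|P\|,\qquad\|P\Theta\|_\star\le\|P\|_\star\|\Theta\|,\qquad\|PQ^H\|_\Omega\le\|P\|_\star\|Q\|_F.\tag{6}$$

The first inequality follows by averaging over $y$ with weights $p_y$. The second uses $|\Omega|\le2LI$, and the third is immediate. For the last, sum over $x$ first.

### B. Concentration

Each elementary random estimate below fails with probability at most $e^{-10\ell}$. The whole proof uses $O(T^2(L+R))=O(e^{2\ell})$ of them, so they all hold with probability at least $1-e^{-\ell}$. We write "w.h.p." for their consequences. All matrix dimensions are at most $e^{3\ell}$.

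**Lemma III.1.** *Let $A_1,\dots,A_R$ be fixed matrices with $\|\sum A_r^HA_r\|\le\alpha^2$ and $\|\sum A_rA_r^H\|\le\beta^2$, where $\alpha\le\beta$. Let $f_1,\dots,f_R\in\mathbb C^m$ have independent complex Gaussian entries of variance $1/m$. Then $Y=\sum_rA_r\otimes f_r$ satisfies, w.h.p.,*

$$\Big\|Y^HY-\sum_rA_r^HA_r\Big\|\le2\alpha\gamma+\gamma^2,\qquad\gamma=O(\ell\beta/\sqrt m).$$

*In particular $\|Y\|\le\alpha+\gamma$. Here $m$ may be any integer up to $e^\ell$.*

*Proof:* We have $Y^HY=m^{-1}\sum_{i=1}^mY_i^HY_i$, where the $Y_i$ are independent copies of $\sum g_rA_r$. Let $u$ be a large constant times $\beta^2\ell$, and put $W_i=Y_i^HY_i\,1\{\|Y_i\|^2\le u\}$.

By Theorem II.3(a), w.h.p. no term is truncated. Integrating the same tail bound gives $\|\mathbb EW_i-\sum A_r^HA_r\|\le\beta^2/m$. Moreover $\|\mathbb EW_i^2\|\le u\alpha^2$. Theorem II.3(b) now bounds $\|m^{-1}\sum(W_i-\mathbb EW_i)\|$ by $O(\alpha\sqrt{u\ell/m}+u\ell/m)$. ∎

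Choose disjoint groups of $m$ rows, numbered $t=0,\dots,T$, taken from $B$ for even $t$ and from $C$ for odd $t$. Dividing by $\sqrt m$ gives independent matrices $F_0,\dots,F_T\in\mathbb C^{m\times R}$. Write $\mathcal V_t=\mathcal V_{t\bmod2}$.

A *field* is a family $G=(G_y)$ of $R\times R$ matrices indexed by one class. Define

$$\|G\|_\diamond=\max\Big\{\max_y\|G_y\|,\ \ \nu^{-1/2}\max_{\|w\|=1}\Big\|\sum_yw_yZ^yG_y\Big\|_F\Big\}.$$

By (4), the constant field $\mathbf I$ has norm 1. Left multiplication by $\Lambda$ does not increase this norm. For a field on $\mathcal V_t$, define its neighbor average, its error and its lift by

$$(\mathsf AG)_x=\frac1{d_x}\sum_{y\sim x}G_y,\qquad(\mathsf E_tG)_y=Z^{-y}(F_t^HF_t-\mathbf I)Z^yG_y,\qquad(\mathsf L_tG)_y=\sqrt{p_y}\,F_tZ^yG_y.$$

We view $\mathsf L_tG$ as a block column and put $U_t=\mathsf L_t\mathbf I$.

**Lemma III.2.** *If $G$ is independent of $F_t$, then w.h.p.*

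$$\|\mathsf L_tG\|_\star\le\sqrt{1+\epsilon}\,\|G\|_\diamond,\qquad\|\mathsf A^k\mathsf E_tG\|_\diamond\le\epsilon\|G\|_\diamond\quad\text{for all }k\ge1.$$

*Proof:* Condition on $G$ and normalize it so that $\|G\|_\diamond=1$. Fix $x$, and let $A_r$ have the rows $d_x^{-1/2}z_r^ye_r^T[\mathbf I,G_y]$ for $y\sim x$. By the definition of $\|\cdot\|_\diamond$, Lemma III.1 applies with $\alpha^2=2$ and $\beta^2=2\nu/d$.

The matrix $Y$ has blocks $d_x^{-1/2}F_tZ^y[\mathbf I,G_y]$. The lower right block of $Y^HY$ gives the first assertion. The upper right block gives $\|(\mathsf A\mathsf E_tG)_x\|\le\epsilon$, and further averaging preserves this bound.

It remains to bound the second part of the norm. Let $\Xi=F_t^HF_t-\mathbf I$, and let $D_s$ have the rows $e_s^TZ^yG_y$ for $y\in\mathcal V_t$. Then

$$\Big\|\sum_sD_sD_s^H\Big\|\le\nu,\qquad\Big\|\sum_sD_s^HD_s\Big\|\le2L\le\nu.$$

Given the $r$th column of $F_t$, the entries $\Xi_{rs}$ with $s\ne r$ are independent Gaussians. W.h.p. their variance is at most $2/m$, and $|\Xi_{rr}|=O(\sqrt{\ell/m})$. By Theorem II.3(a), the matrices $\Phi_r=\sum_s\Xi_{rs}D_s$ satisfy $\|\Phi_r\|^2=O(\ell\nu/m)$ w.h.p.

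Let $a_{xy}$ be the weights of $\mathsf A^k$. They satisfy $0\le a_{xy}\le1/d$ and $\sum_ya_{xy}=1$. Row $r$ of $\sum_xw_xZ^x(\mathsf A^k\mathsf E_tG)_x$ is the combination of the rows of $\Phi_r$ with coefficients $\sum_xw_xa_{xy}z_r^{x-y}$. For $\|w\|=1$, inequality (4) gives

$$\sum_y\sum_r\Big|\sum_xw_xa_{xy}z_r^x\Big|^2\le\nu\sum_x|w_x|^2\sum_ya_{xy}^2\le\frac\nu d.$$

The squared Frobenius norm is therefore $O(\ell\nu^2/(md))\le\epsilon^2\nu$. ∎

Take $G=\mathbf I$, and then average over $x$ with weights $p_x$. This gives

$$\Big\|\frac1{d_x}\sum_{y\sim x}(F_tZ^y)^H(F_tZ^y)-\mathbf I\Big\|\le\epsilon\quad\text{for all }x,\qquad\|U_t^HU_t-\mathbf I\|\le\epsilon.\tag{7}$$

For $1\le t\le T$, let $M_t$ have the blocks $S_{xy}F_t\Lambda Z^{x-y}F_{t-1}^H$, where $x\in\mathcal V_t$ and $y\in\mathcal V_{t-1}$, and $S$ is transposed for odd $t$. Each nonzero block is a known multiple of a submatrix of an observed slice or of its conjugate transpose. Hence $M_t$ is known. We have

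$$M_t=U_t\Lambda U_{t-1}^H+N_t,\tag{8}$$

where $N_t$ is defined like $M_t$ with $\tilde S$ in place of $S$.

**Lemma III.3.** *W.h.p. the following hold.*

*(a) $\|N_t\|\le\sigma+\epsilon$ for all $t$.*

*(b) Every matrix of the form $E=PU_{T-1}^H+U_TQ^H$ satisfies $\|E\|_\Omega\ge\frac12\sqrt\eta\,\|E\|_F$.*

*Proof:* By symmetry it suffices to treat $t=T$. Let $f_r$ and $f'_r$ be the columns of $F_T$ and $F_{T-1}$. Write $\Delta_r=\mathrm{diag}_x(z_r^x)$ on either class. By (4) and the bounds on the rows and columns of $\tilde S$,

$$\Big\|\sum_r\Delta_r\tilde S\tilde S^T\Delta_r^H\Big\|\le\frac\nu d,\qquad\Big\|\sum_r\Delta_r\tilde S^T\tilde S\Delta_r^H\Big\|\le\frac\nu d.\tag{9}$$

Put

$$W=\sum_se_s^T\otimes\Delta_s\tilde S^T\otimes f'_s.$$

Lemma III.1, with $\alpha=\sigma$ and $\beta^2=\nu/d$, gives $\|W\|\le\sigma+O(\gamma_0)$. Also $\|f'_s\|^2\le2$ for all $s$ w.h.p. We now condition on $F_{T-1}$.

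(a) We have $N_T=\sum A_r\otimes f_r$ with $A_r=\lambda_r\Delta_r\tilde S\Delta_r^H\otimes f_r'^H$. Here $\sum A_r^HA_r\preceq WW^H$, and $\|\sum A_rA_r^H\|\le2\nu/d$ by (9). Lemma III.1 gives the claim.

(b) By changing $Q$, we may assume $U_T^HP=0$. Put $a=\|P\|_F^2+\|Q\|_F^2$. By (7),

$$\|E\|_F^2\le(1+\epsilon)a,\qquad\|E\|_\Omega^2\ge(1-\epsilon)a-2|\chi|,$$

where

$$\chi=\sum_{x,y}S_{xy}\,\mathrm{tr}\big(F_{T-1}Z^yP_x^HF_TZ^xQ_y^H\big).$$

The part $\sqrt{p_xp_y}$ of $S_{xy}$ contributes $\mathrm{tr}(U_{T-1}P^HU_TQ^H)=0$. Thus

$$\chi=\sum_{x,y,r,s}\tilde S_{xy}z_r^xz_s^y\,(P_xe_s)^Hf_rf_s'^T(Q_ye_r)^*.$$

This is a bilinear form in $P^*$ and $Q^*$. Its matrix is $\sum_rA_r\otimes f_r$, now with $A_r=e_r^T\otimes\big((\mathbf I\otimes\Delta_r)W^T\big)$. We have $\|\sum A_r^HA_r\|=\|W\|^2$.

To bound the other sum, let $W_x$ consist of the $R$ columns of $W$ with vertex index $x$. Its blocks are $\tilde S_{xy}F_{T-1}Z^y$. Since $\tilde S_{xy}^2\le S_{xy}^2+p_xp_y$, (7) gives

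$$\|W_x\|^2\le(1+\epsilon)(1/d+p_x)\le4/d.$$

For $w=(w_x)$ with $w_x\in\mathbb C^R$, inequality (4) yields

$$\sum_r\|A_r^Tw\|^2=\sum_r\Big\|\sum_xz_r^xW_xw_x\Big\|^2\le\frac{4\nu}d\|w\|^2.$$

Lemma III.1 therefore gives $|\chi|\le(\sigma+\epsilon)\|P\|_F\|Q\|_F$. Hence $\|E\|_\Omega^2\ge(\eta-2\epsilon)a\ge\frac\eta4\|E\|_F^2$. ∎

### C. Rank and Column Space

Completion will require an estimate of the column space that is accurate in $\|\cdot\|_\star$, that is, on every neighborhood of the graph. An estimate in the spectral norm would lose the factor $\theta$. The product $M=M_T\cdots M_1$ avoids this loss.

**Lemma III.4.** *W.h.p. $R$ is the number of singular values of $M$ above $\Gamma^{-T}/4$. Let $P^{(0)}$ hold the corresponding left singular vectors. Then the column space of $U_T$ has a basis $P_*$ with*

$$P^{(0)H}P_*=\mathbf I,\qquad\|P_*-P^{(0)}\|_\star\le\delta.$$

*Proof:* On edges we have $S_{xy}\sqrt{p_y}=\sqrt{p_x}/d_x$. Therefore

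$$M_{t+1}\mathsf L_tG=\mathsf L_{t+1}\big(\Lambda\mathsf A(G+\mathsf E_tG)\big).$$

Fix $0\le s\le T$. It follows that $M_t\cdots M_{s+1}U_s=\mathsf L_tG^{(t)}$, where

$$G^{(t)}=\Lambda^{t-s}+\sum_{u=s}^{t-1}\Lambda^{t-u}\mathsf A^{t-u}\mathsf E_uG^{(u)}.$$

The field $G^{(u)}$ is independent of $F_u$. Lemma III.2 and induction give $\|G^{(t)}-\Lambda^{t-s}\|_\diamond\le2T\epsilon\le1$. Applying the lemma once more, to $G^{(T)}-\Lambda^{T-s}$, gives

$$\|M_T\cdots M_{s+1}U_s-U_T\Lambda^{T-s}\|_\star\le3T\epsilon.\tag{10}$$

By (8) and telescoping,

$$M=\sum_{s=1}^T(M_T\cdots M_{s+1}U_s)\,\Lambda U_{s-1}^HN_{s-1}\cdots N_1+N_T\cdots N_1.$$

Together, (6), (7), (10) and Lemma III.3(a) give $\|M-U_T\Theta\|_\star\le\zeta$ for some matrix $\Theta$. Hence $s_{R+1}(M)\le\zeta\le\Gamma^{-T}/60$. On the other hand, (10) with $s=0$ gives

$$s_R(M)\ge\frac{\sqrt{1-\epsilon}\,\Gamma^{-T}-3T\epsilon}{\sqrt{1+\epsilon}}\ge\frac{\Gamma^{-T}}2.$$

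This proves the first assertion.

Write $P^{(0)}=M\Theta'$ with $\|\Theta'\|\le2\Gamma^T$, and put $P'=U_T\Theta\Theta'$. Then $\|P'-P^{(0)}\|_\star\le2\Gamma^T\zeta\le\delta/3$. In particular, $\|P^{(0)H}P'-\mathbf I\|\le\delta/3$. By (7),

$$\|P'\|_\star\le\sqrt{\frac{1+\epsilon}{1-\epsilon}}\,\|P'\|\le\frac32.$$

The matrix $P_*=P'(P^{(0)H}P')^{-1}$ thus satisfies $\|P_*-P'\|_\star\le2\delta/3$, which proves the second assertion. ∎

### D. Completion

We complete $H=U_T\Lambda U_{T-1}^H$, a weighted submatrix of (3) whose blocks are known on $\Omega$. We have $H=P_*Q_*^H$ with $Q_*=H^HP^{(0)}$.

Start from $Q^{(0)}=0$, and let $(P^{(j+1)},Q^{(j+1)})$ solve the convex problem

$$\begin{aligned}&\min_{P,Q}\ \big\|PQ^{(j)H}+P^{(0)}(Q-Q^{(j)})^H-H\big\|_\Omega\\&\text{subject to }P^{(0)H}P=\mathbf I,\quad\|P-P^{(0)}\|_\star\le\delta.\end{aligned}\tag{11}$$

**Lemma III.5.** *Under the conclusions of Lemmas III.3 and III.4 and (7), for every $j\ge1$,*

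$$\|Q^{(j)}-Q_*\|_F\le2^{-j}\|H\|_F,\qquad\|P^{(j)}-P_*\|_F\le4\Gamma\,2^{-j}\|H\|_F.$$

*Proof:* Let $(P,Q)$ be feasible, and put

$$E=(P-P_*)Q_*^H+P_*(Q-Q_*)^H.$$

Since $P^{(0)H}E=(Q-Q_*)^H$, we have $\|Q-Q_*\|_F\le\|E\|_F$. The residual in (11) equals

$$E+(P^{(0)}-P_*)(Q-Q_*)^H+(P-P^{(0)})(Q^{(j)}-Q_*)^H.$$

The pair $(P_*,Q_*)$ is feasible, and by (6) its objective value is at most $\delta\|Q^{(j)}-Q_*\|_F$. For a minimizer, Lemma III.3(b) and (6) therefore give

$$5\delta\|E\|_F\le\|E\|_\Omega\le\delta\|E\|_F+2\delta\|Q^{(j)}-Q_*\|_F.\tag{12}$$

So $\|E\|_F\le\frac12\|Q^{(j)}-Q_*\|_F$. The first bound follows by induction from $\|Q_*\|_F\le\|H\|_F$.

For the second, note that $\|P_*\|\le1.1$. Hence $\|(P-P_*)Q_*^H\|_F\le2.1\|E\|_F$, while $s_R(Q_*)\ge s_R(H)/1.1\ge0.68/\Gamma$. ∎

### E. Algorithm

**Algorithm 1** Recovery of a CPD with a subsampled Vandermonde factor.

**Input:** the slices $X_k$, a sampling graph, and $T,\eta,\Gamma$.

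1. Form $M=M_T\cdots M_1$. Obtain $R$ and $P^{(0)}$ as in Lemma III.4.
2. Iterate (11), and call the result $(P,Q)$.
3. Choose $0<h<L$ so that $\mathcal S=\{x\in\mathcal V_0:x+h\in\mathcal V_0\}$ is largest. Stack the blocks $P_x/\sqrt{p_x}$ over $\mathcal S$ into $\underline P$, and over $\mathcal S+h$ into $\overline P$.
4. Compute a matrix $\Theta$ of unit eigenvectors of $\underline P^\dagger\overline P$. Put $\hat U=P\Theta$ and $\hat V=Q\Theta^{-H}$.
5. Obtain the three factor matrices from the linear systems in the proof below.

**Output:** the $R$ rank-1 terms.

Steps 3 and 4 are the ESPRIT step of [1], [3], applied to the completed matrix.

**Theorem III.6.** *Under (A1)–(A3) and (5), Algorithm 1 recovers (1) with probability at least $1-e^{-\ell}$.*

*Proof:* We first take $(P,Q)=(P_*,Q_*)$, and afterwards account for errors.

*A repeated shift.* Count the triples $(y,k,k')$ with $y\in\mathcal V_1$, $k<k'$ in $\mathcal D$, and $y+k,y+k'\in\mathcal V_0$. Since $|\mathcal V_1|\ge d\ge2$, their number is $\sum_y\binom{d_y}2\ge d^3/4$. Some pair $(k,k')$ therefore occurs at least $d^3/(2I^2)$ times. Taking $h=k'-k$ shows that $|\mathcal S|\ge\rho^3I/2$.

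Apply Lemma III.1 to $A_r=|\mathcal S|^{-1/2}(z_r^x)_{x\in\mathcal S}\,e_r^T$, with $\alpha=1$ and $\beta^2=\nu/|\mathcal S|$. The stack $Y$ of the blocks $F_TZ^x$, $x\in\mathcal S$, then satisfies $\big\||\mathcal S|^{-1}Y^HY-\mathbf I\big\|\le\epsilon$.

*ESPRIT.* Write $P_*=U_T\Psi$. Then $\underline P=Y\Psi$ and $\overline P=YZ^h\Psi$, so

$$\underline P^\dagger\overline P=\Psi^{-1}Z^h\Psi.$$

The eigenvalues are distinct by (A2). Thus $\hat U$ and $\hat V$ equal $U_T$ and $U_{T-1}$ up to column scalings and a common permutation.

*The factors.* Fix $x\in\mathcal V_0$. Restrict each slice $X_{x-y}$, $y\sim x$, to the columns of group $T-1$, and place the results side by side. This gives

$$\sqrt m\,B\Lambda Z^x\big[(F_{T-1}Z^y)^H\big]_{y\sim x}.$$

The last factor has full row rank by (7), and is known from $\hat V$ up to row scaling. So we obtain all of $B$ up to column scaling. We obtain $C$ from $\hat U$ in the same way.

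Each slice now gives a linear system with matrix $C^*\odot B$ for one row of the first factor. To see that it is well conditioned, apply Lemma III.1 to $A_r=c_r^*e_r^T/\|c_r\|$ and $f_r=b_r/\sqrt J$. Here $\alpha=1$, and $\beta^2=O(1+R/K)$ w.h.p. By (A3) we have $JK\ge In$, so

$$\gamma^2=O\big(\ell^2(1/J+R/(JK))\big)=O(\gamma_0^2).$$

Thus $C^*\odot B$ has full column rank, and bounded condition number after column normalization.

*Cost and accuracy.* In (11) the variable $Q$ can be eliminated by least squares. Within its affine space, the feasible set for $P$ lies between the Frobenius balls of radii $\delta/\theta$ and $\delta\sqrt R$ about $P^{(0)}$. The ellipsoid method [18] therefore solves (11) to additive error $\xi'$ in time polynomial in the dimensions and $\log(1/\xi')$. This error only adds $\xi'$ to the right side of (12).

After normalization, $\Psi$ and all matrices inverted in steps 4 and 5 have bounded condition numbers. The eigenvalue gap is at least $g$. Also, (5) bounds $\Gamma$ and $1/\eta$ by $n$. Small errors in $(P,Q)$ are thus amplified by at most a polynomial in $L,J,K$ and $1/g$. By Lemma III.5, $O(\ell+\log(1/(g\xi)))$ iterations suffice. ∎

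## IV. Arbitrary Linear Arrays

It remains to find a good sampling graph. Put $\omega=\log(8L/I)$, so that $\omega>2$.

**Lemma IV.1.** *For every $\mathcal D$ with $I\ge140$, one can construct in time polynomial in $L$ a sampling graph with*

$$d\ge I/70,\qquad\|\tilde S\|\le1-\eta,\qquad\eta=\frac1{40000\,\omega^2}.$$

*Proof:* Let $\tau=1/\omega$. Give an induced subgraph with $w$ vertices and $f$ edges the potential $f/w^{1+\tau}$. Start from $\mathcal V_0=\{0,\dots,2L-1\}$ and $\mathcal V_1=\{0,\dots,L-1\}$, for which $w=3L$ and $f=LI$.

Consider a subgraph with at least the initial potential, and put $\bar d=f/w$. It is bipartite, so $w\ge4\bar d$, and

$$\bar d\ge\frac I3\Big(\frac w{3L}\Big)^\tau\ge\frac I3\Big(\frac{\bar d}L\Big)^\tau.$$

Hence $(\bar d/I)^{1-\tau}\ge1/(3e)$. Since $\tau<1/2$, we get $\bar d\ge I/(3e)^2\ge I/70$.

If a vertex has degree below $\bar d$, delete it. This increases the potential.

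Otherwise, suppose that $\|\tilde S\|>1-\eta$. The number $\|\tilde S\|$ is the second eigenvalue of the normalized adjacency matrix, so Theorem II.4 applies. Let the resulting cut have sides of sizes $tw$ and $(1-t)w$, with $t\le1/2$. It has at most $\sqrt{2\eta}\,Itw<\tau tf/2$ edges.

If neither side had a larger potential than the current graph, the number of cut edges would be at least

$$f\big(1-t^{1+\tau}-(1-t)^{1+\tau}\big)\ge ft(1-2^{-\tau})\ge\tau tf/2,$$

a contradiction. So we pass to a side with larger potential.

Each step removes a vertex. The procedure therefore stops within $3L$ steps, at a graph with the stated properties. ∎

**Theorem IV.2.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal D$ be any array, and assume (A1)–(A3) with equal amplitudes, $\Gamma=1$. If*

$$\kappa L\le\frac{c\,I\min(J,K)}{\log^2(LJK)\,\log^{17}(8L/I)},\tag{13}$$

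*then Algorithm 1, with the graph of Lemma IV.1 and a suitable $T=O(\omega^3)$, recovers (1) with probability at least $1-1/(LJK)$.*

*Proof:* Take $\rho=1/70$, so that $d\ge\rho I\ge2$. Let $T$ be the least positive even integer with $\theta e^{-\eta T/2}\le\sqrt\eta/120$. Then $T=O(\omega^3)$.

By (13), $\epsilon=O(\sqrt c\,\omega^{-7})$. For small $c$ this gives $\epsilon\le\eta/4$ and $4T^2\epsilon\le\sqrt\eta/120$. Moreover $\sigma+\epsilon\le e^{-\eta/2}$. Thus (5) holds, and Theorem III.6 applies. ∎

Condition (13) limits only the number of generators per arc. Within an arc they may be arbitrarily close.

**Corollary IV.3.** *Assume (A1), (A3) and equal amplitudes, and let the generators be independent and uniform on the unit circle. For an absolute constant $c'>0$ and every array, Algorithm 1 recovers (1) with probability at least $1-3/(LJK)$ if*

$$R+L\ell\le\frac{c'\,In}{\ell^2\omega^{17}}.$$

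*Its cost is then polynomial in $L$, $J$, $K$ and $\log(1/\xi)$.*

*Proof:* Chernoff's bound gives $\kappa\le6R/L+3\ell$, except with probability $e^{-\ell}$. Also $\Pr(|z_r^h-z_s^h|\le t)\le t$. By a union bound, (A2) holds with $g=e^{-\ell}/(LR^2)$, except with probability $e^{-\ell}$. Now apply Theorem IV.2. ∎

For example, suppose that a ULA loses any fixed fraction of its sensors, in arbitrary positions. Then $\omega$ is bounded, and for $n\gg\ell^3$ the corollary is within a factor $O(\ell^2)$ of the limit (2). Table I compares the results.

**TABLE I.** Number of terms for $J=K=n$ and $140\le I\le n$. The assumptions differ between rows.

| Result | First factor | Other factors | Terms |
|---|---|---|---|
| Smoothing [1] | ULA | generic | about $In/2$ |
| Smoothing | Golomb ruler | generic | at most $n$ |
| Koszul-Young [2] | generic, $I$ large | generic | $(2-\varepsilon)n$ |
| Sum of squares [10] | random, $I=n$ | equal to the first | $n^{3/2}/\mathrm{polylog}\,n$ |
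| Corollary IV.3 | any array with $L\le In/\mathrm{polylog}\,n$, random generators | Gaussian, equal amplitudes | $In/\mathrm{polylog}\,n$ |
| Upper bound (2) | any array | generic | about $In/2$ |

## V. Unequal Amplitudes and Golomb Rulers

Unequal amplitudes can be allowed when the beampattern is close to that of the full array. Define

$$b(\mathcal D)=\max_{|z|=1}\Big|\frac1I\sum_{k\in\mathcal D}z^k-\frac1L\sum_{k=0}^{L-1}z^k\Big|.$$

**Theorem V.1.** *For every $\Gamma\ge1$ and $0<a\le1$ there is $c=c(\Gamma,a)>0$ with the following property. Assume (A1)–(A3), $b(\mathcal D)\le c$, and*

$$\kappa L\le c\,(I/L)^a\,In/\ell^2.$$

*Then Algorithm 1, with the graph and parameters below, recovers (1) with probability at least $1-1/(LJK)$.*

*Proof:* Write $b=b(\mathcal D)$ and $N=\lceil L/2\rceil$. Take $\mathcal V_1=\{0,\dots,N-1\}$ and $\mathcal V_0=\{N-1,\dots,2N-2\}$. Subtracting $I/L$ from every entry of the biadjacency matrix leaves a Toeplitz matrix whose symbol is bounded by $bI$. Its norm is therefore at most $bI$.

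Each degree counts the sensors in a window of $N$ consecutive positions. Put a triangular weight of height 1 and total mass $\lceil N/2\rceil\ge L/4$ inside the window. Its Fourier transform is a modulated Fejér kernel, whose mean modulus is 1. The degree is thus at least $I/4-bI\ge I/8$. Hence we may take $\rho=1/8$. Since $S$ is within $bI/d$ of a rank-1 matrix, $\|\tilde S\|\le8b$.

Put $q=(4\Gamma)^{-1/a}$ and $\sigma=q/(2\Gamma)\le1/8$. For small $c$ we have $\|\tilde S\|\le\sigma$. Let $T$ be the least positive even integer with $\theta q^T\le1/200$. With constants depending on $\Gamma$ and $a$,

$$\Gamma^TT^{5/2}\le(4\Gamma)^T=q^{-aT}=O\big((L/I)^{a/2}\big).$$

It follows that $\Gamma^TT^2\epsilon=O(\sqrt c)$. For small $c$ we obtain $\epsilon\le\sigma\le\eta/4$ and

$$\Gamma^T\zeta\le1/200+\theta q^T\le1/100\le\sqrt\eta/60.$$

Theorem III.6 applies. ∎

### A. Failed Sensors

Every array satisfies $b(\mathcal D)\le2(1-I/L)$. Theorem V.1 therefore covers a ULA with a sufficiently small fraction of failures, depending on $\Gamma$, in arbitrary positions.

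### B. Golomb Rulers

For each prime power $q$, Singer [19] constructed a set of $I=q+1$ residues modulo $L=q^2+q+1$ in which every nonzero difference occurs exactly once. This set is a Golomb ruler.

The polynomial defining $b(\mathcal D)$ vanishes at 1 and has modulus $\sqrt q/(q+1)$ at the other $L$th roots of unity. Interpolation at these points has Lebesgue constant $O(\log L)$, so $b(\mathcal D)=O(\log L/\sqrt I)$. Thus Theorem V.1 covers large Singer rulers.

For equal amplitudes and uniform generators, take $J=K=n$ large and $140\le I\le n/\log^{21}n$. Corollary IV.3 then recovers a constant times $In/\log^{19}n$ terms. Spatial smoothing of the same data is limited to $n$ terms.

## VI. Conclusion

We asked whether the large number of terms computable with a Vandermonde factor requires a shift-invariant array. For Gaussian factors, equal amplitudes and generators satisfying (13), it does not. With random generators, every linear array satisfying (A3) and the aperture bound of Corollary IV.3 comes within logarithmic factors of the parameter count. The number of terms is again read from the singular values of a matrix, now a product of partially observed smoothed matrices.

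Unlike Theorem II.1, these results concern random rather than generic factors. They recover the generating decomposition from noise-free data and do not certify its uniqueness. The constants and logarithmic exponents are not optimized, and we make no claim about performance at practical sizes. We have not settled the case of arbitrary arrays with a general range of amplitudes, or that of apertures larger than $In$.
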